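\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ex}{\mathrm{e}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{\Large\bf Recovery of Phantom Images from Few, Densely Corrupted Projections via $\ell_1-\alpha\ell_2$ Total Variation with $\alpha\le 1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many projections the $\ell_1-\alpha\ell_2$ total variation model with an $\ell_1$ data term needs under impulsive noise. The image is the $N\times N$ sampling ($N$ odd and large) of a fixed phantom, a signed sum of convex shapes whose boundaries are positively curved and cross transversally. For $0\le\alpha\le1/2$ we prove that $O(\log^6N)$ projections, with directions drawn from an explicit nonuniform law, give exact recovery with high probability even if any fixed fraction below one of the projection samples is corrupted. The errors have random positions and signs and arbitrary sizes. If the signs are adversarial too, every fraction below $1/2$ is corrected, which is optimal. For independent symmetric noise, such as Cauchy noise, we obtain an error bound without moment assumptions. The answer is different when the impulses and the $\ell_1$ data term are placed in the Fourier samples, as in the MRI model of Li, Ge and Chen. For $0<\alpha\le1$ and a fixed rate of symmetric impulses, exact recovery then requires at least of order $\sqrt N/\log N$ radial lines, however they are chosen. For $\alpha\le3/4$ and any $\eta>0$, $N^{2/3+\eta}$ random lines recover the image up to its mean.
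\end{abstract}

\section{Introduction}\label{s1}

\IEEEPARstart{C}{ompressed} sensing began with an imaging experiment. Cand\`es, Romberg and Tao \cite{CRT} recovered the Shepp--Logan phantom exactly from 22 radial lines of its Fourier transform by minimizing the total variation (TV). For a real image $v$ on $\Z_N^2$, let $D_jv(x)=v(x+e_j)-v(x)$, $j=1,2$. Lou, Zeng, Osher and Xin \cite{LZOX} (see \cite{YLHX} for $\alpha=1$) replaced TV by the nonconvex penalty
\begin{align}\label{J}
J_\alpha(v)=\|D_1v\|_1+\|D_2v\|_1-\alpha\Big\|\sqrt{|D_1v|^2+|D_2v|^2}\Big\|_1,\qquad 0\le\alpha\le1,
\end{align}
and reported recovery from 8 lines. To deal with impulsive noise, Li, Ge and Chen \cite{LGC} combined \eqref{J} with a least absolute deviation data term. Their model, $\ell_1-\alpha\ell_2$TV-PLAD, is
\begin{align}\label{F}
\min_v\ \lambda J_\alpha(v)+\sum_{k\in\Omega}|\hat v(k)-b(k)|,\qquad b=\hat u+z,
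\end{align}
where $u$ is the true image, $\Omega$ is a union of radial lines and $z$ is the noise. They observed stable recovery from 8 lines. Their theorems concern sparse vectors under a restricted isometry condition, with error bounds proportional to a norm of $z$, and do not cover this experiment. It is natural to ask how many lines are needed, and whether impulses can be removed exactly.

We first describe the lines. Let $N$ be odd, $\ex(t)=e^{2\pi it}$ and $\hat v(k)=\sum_xv(x)\ex(-k\cdot x/N)$. A \emph{direction} is a pair $\theta=(j,a)\in\Theta=\{1,2\}\times[-1,1]$. Put $\nu_\theta=(1,a)$ if $j=1$ and $\nu_\theta=(a,1)$ if $j=2$. The \emph{radial line} of $\theta$ consists of the points $k_\theta(n)$, $|n|<N/2$, obtained by rounding $n\nu_\theta$ to $\Z^2$, with ties rounded towards zero. Following the Fourier slice theorem, the \emph{projection} of $v$ is the real vector
\begin{align*}
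P_\theta v(t)=\frac1N\sum_{|n|<N/2}\hat v(k_\theta(n))\,\ex(nt/N),\qquad t\in\Z_N .
\end{align*}
For $a=0$ it is the vector of column or row sums. Given directions $\theta_1,\dots,\theta_L$, let $\Omega$ be the union of their lines and $Pv=(P_{\theta_l}v)_{l\le L}\in\R^{LN}$. Without noise, $Pu$ and $\hat u|_\Omega$ carry the same information. If the impulses strike the projection samples, as in tomography, the counterpart of \eqref{F} is
\begin{align}\label{P}
\min_v\ \lambda J_\alpha(v)+\|Pv-b\|_1,\qquad b=Pu+z .
\end{align}

Most recovery guarantees for TV use independent random measurements or frequencies \cite{NW,KW,Poon1,ADX}. Cartesian lines and general blocks of measurements are treated in \cite{Poon2,BBW}, and radial lines for point sources in \cite{DDP}. Phase transitions in tomography are studied in \cite{DPSS,JS}. The closest guarantee known to us is that of Alberti, Felisi, Santacesaria and Trapasso \cite{AFST} for the sparse Radon transform. It asks for a number of angles proportional to the wavelet sparsity, which is at least of order $N$ for a phantom at resolution $N$. These results cover neither the penalty \eqref{J} nor a positive fraction of gross errors. Exact correction of dense errors was discovered by Wright and Ma \cite{WM} and developed in \cite{NT,Li}. Those works use convex penalties and much more randomness than a few angles provide.

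Our results hold for the phantoms of Definition \ref{d1}, and are as follows.
\begin{itemize}
\item[(1)] For $0\le\alpha\le1/2$, model \eqref{P} recovers $u$ exactly from $O(\log^6N)$ projections drawn from the law \eqref{mu}, even if, say, $99\%$ of the samples carry errors with random positions and signs and arbitrary sizes. With adversarial signs the threshold is $50\%$, and no method does better (Theorem \ref{t2}). The number of samples is within a factor $O(\log^6N)$ of the sparsity of $Du$.
\item[(2)] In the same setting, under i.i.d.\ symmetric noise, the root-mean-square error is $O(\log^2N)$ times the median size of the noise (Remark \ref{r2}).
\item[(3)] For $0<\alpha\le1$, model \eqref{F} cannot correct a fixed rate of symmetric impulses with $o(\sqrt N/\log N)$ lines, for any directions and any $\lambda$ (Theorem \ref{t3}). For $\alpha\le3/4$ it does so, up to the mean of the image, with $N^{2/3+\eta}$ uniformly random lines (Theorem \ref{t4}).
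\end{itemize}

The proof of (1) starts from a convex minorant of $J_\alpha$ that is tight at $u$. We certify it by an inexact dual vector, a device familiar from \cite{CP,BBW}. The obvious dual vector is too large in directions tangent to an edge of the image. We build ours from differences along the edge, between columns in which the edge sits at heights that differ by half a pixel modulo one. This construction is in the spirit of Logan's use of high-pass functions, see \cite{DL}.

Throughout, $Dv=(D_1v,D_2v)$ and $\|Dv\|_1=\|D_1v\|_1+\|D_2v\|_1$. The coordinates $(x,j)$ of a gradient are called \emph{links}, and $h_S$ is the restriction of $h$ to a set $S$ of links. We write $\delta_x$ for the unit vector at $x$, $\|t\|_{\mathbb T}=\dist(t,\Z)$, $\sinc t=\sin(\pi t)/(\pi t)$ and $\sgn0=0$. Positive constants $c,C$ may depend on the phantom and on fixed auxiliary parameters, but never on $N$, $L$ or the directions. We always assume that $N$ is odd and sufficiently large.

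\section{Exact Recovery via $\ell_1-\alpha\ell_2$ Total Variation}\label{s2}

\begin{definition}\label{d1}
A \emph{phantom} is a nonempty finite sum $f=\sum_ic_i1_{E_i}$ with $c_i\ne0$. Each $E_i\subset(0,1)^2$ is a compact convex set with a $C^2$ boundary of positive curvature, and any two boundaries are transversal wherever they meet. The true image is $u(x)=f(x/N)$, $x\in\{0,\dots,N-1\}^2$.
\end{definition}

Sums of ellipses of Shepp--Logan type are the model examples. We draw directions from the probability density
\begin{align}\label{mu}
\mu(j,a)=\frac{W(a)}{2\int_{-1}^1W},\qquad W(a)=\sum_{q\ge1}\frac1{q^2}\min\Big\{\sqrt N,\frac1{\|qa\|_{\mathbb T}}\Big\}.
\end{align}
It does not depend on the image, and it favours slopes near simple fractions. Note that $W\ge1$ and $\int_{-1}^1W\le C\log N$.

\subsection{Auxiliary Lemmas}

We measure lengths in pixels, so the boundaries are dilated by $N$. A \emph{vertex} is a point where two boundaries meet, or where a tangent is parallel to an axis or a diagonal. Let $r(x)$ be the distance on the torus from $x$ to the vertices. The vertices cut the boundaries into finitely many \emph{arcs}. Possibly after exchanging the coordinates, an arc $A$ is a graph $\Gamma(s)=(s,F(s))$ with
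\begin{align}\label{arc}
F\ \text{monotone},\qquad |F'|\le1,\qquad c/N\le|F''|\le C/N .
\end{align}
The exchange preserves $J_\alpha$ and $\mu$, so we describe each construction for this orientation only.

Distinct arcs meet only at vertices, which they leave in distinct directions. Hence there is $c_1>0$ such that, for $y\in A$, the disc of radius $c_1r(y)$ about $y$ meets no other arc, and in this disc
\begin{align}\label{local}
u(x)=\text{const}+c_A\,1\{x_2>G(x_1)\},\qquad c_A\ne0,
\end{align}
where $G=\lfloor F\rfloor$ or $G=\lceil F\rceil-1$. On the integers $G$ is monotone with steps of size at most one.

Let $S$ be the support of $Du$. Let $X_R$ be the set of links $(x,j)$ with $r(x)<R$, and put $X=X_{R_0}$ for a large constant $R_0$. Define the \emph{base pixel} of column $s$ for the component $j$ to be $(s,G(s))$, except that it is $(s,G(s)+1)$ when $j=1$ and $F$ increases. By \eqref{local}, every link of $S\setminus X$ sits at a base pixel of an arc $A$, where $D_ju$ has a sign $\varsigma_{A,j}$ that depends only on $A$ and $j$.

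A \emph{corner} is a pixel $p$ with both links in $S\setminus X$. Corners occur exactly where $G(s+1)=G(s)-1$, and there $D_1u(p)=D_2u(p)$. We call $(p+e_2,1)$ and $(p+e_1,2)$ the \emph{guards} of $p$. A guard is not in $S$, belongs to only one corner, and lies one pixel above a base pixel. Put
\[
\kappa=\frac{\alpha}{1-\alpha}\Big(1-\frac1{\sqrt2}\Big),
\]
so that $\kappa<0.293$ for $\alpha\le1/2$ and $\kappa<0.88$ for $\alpha\le3/4$. Let $\sigma=(1+\kappa)\sgn Du$ on the links of corners, $\sigma=0$ on $X$, and $\sigma=\sgn Du$ elsewhere. Let $\omega=1-\kappa$ on guards and $\omega=1$ elsewhere.

\begin{lemma}\label{l1}
For $0\le\alpha\le3/4$, every image $v$ and $h=Dv$,
\begin{align*}
\frac{J_\alpha(u+v)-J_\alpha(u)}{1-\alpha}\ge\langle\sigma,h\rangle+\sum_{S^c}\omega|h|-C\|h_X\|_1 .
\end{align*}
\end{lemma}

\begin{proof}
By convexity, $\sqrt{a^2+b^2}\le|a|+|b|-(2-\sqrt2)\min(|a|,|b|)$, with equality if $ab=0$ or $|a|=|b|$. So a pixel where $D(u+v)=(a,b)$ contributes at least $|a|+|b|+2\kappa\min(|a|,|b|)$ to $J_\alpha(u+v)/(1-\alpha)$. Outside $X$ this is an equality for $v=0$. Away from corners we drop the minimum and linearize the absolute values on $S$. At a corner $p$ with sign $\varsigma$ we use the lower bound $(1+\kappa)\varsigma(a+b)-\kappa|a-b|$. Since $h$ is a gradient,
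\begin{align}\label{curl}
h_1(p)-h_2(p)=h_1(p+e_2)-h_2(p+e_1).
\end{align}
The left side equals $a-b$, so the loss $\kappa|a-b|$ can be charged to the two guards. On $X$ we use the Lipschitz continuity of the summands of $J_\alpha$.
\end{proof}

A \emph{bump} is a function $\varphi_0((x-x_0)/\ell)$ on the torus, where $1\le\ell\le N$ and $\varphi_0$ has support and $C^3$ norm bounded by a constant. Each $\delta_x$ is a bump. The next lemma is a discrete trace inequality.

\begin{lemma}\label{l2}
There are $O(\log N)$ bumps $0\le\varphi_i\le1$ with boundedly overlapping supports, and indices $j_i$, such that every gradient $h=Dv$ satisfies
\begin{align*}
\|h\|_1\le C_0\Big(\|h_{S^c}\|_1+\|h_X\|_1+\sum_i|\langle\varphi_i,h_{j_i}\rangle|\Big).
\end{align*}
\end{lemma}

\begin{proof}
Fix an arc. Cover the columns $s$ with $r(\Gamma(s))\ge R_0/2$ by $O(\log N)$ intervals $I$ of bounded overlap. We take the length $\ell\ge10$ of $I$ comparable to a small multiple of $r(y)$, where $y$ is the point of the arc above the centre of $I$. Then \eqref{local} holds on $Q=I\times[y_2-3\ell,y_2+3\ell]$.

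Let $\psi_2$ be a smooth cutoff equal to $1$ within $\ell$ of $y_2$ and to $0$ beyond $2\ell$. Put $H(s)=\sum_t\psi_2(t)h_2(s,t)$. Then
\[
\sum_{s\in I}|h_2(s,G(s))-H(s)|\le\|h_{Q\setminus S}\|_1 .
\]
Moreover $D_1h_2=D_2h_1$ gives $H(s+1)-H(s)=\sum_t(\psi_2(t-1)-\psi_2(t))h_1(s,t)$, which involves no link of $S$. So the oscillation of $H$ on $I$ is at most $C\ell^{-1}\|h_{Q\setminus S}\|_1$. Take a smooth cutoff $\psi_1$ supported in $I$ with $\sum\psi_1\ge c\ell$, and let $\varphi(x)=\psi_1(x_1)\psi_2(x_2)$. It follows that
\[
\sum_{s\in I}|H(s)|\le C|\langle\varphi,h_2\rangle|+C\|h_{Q\setminus S}\|_1 .
\]
Summing over $I$ bounds the vertical links of $S\setminus X$ along the arc. If $(p,1)\in S\setminus X$, then $(p+e_2,1)\notin S$, so \eqref{curl} bounds $h_1(p)$ by terms already controlled.
\end{proof}

Fix a smooth even $\chi\ge0$ supported in $(-1/2,1/2)$ with $\int\chi=1$. For $\theta=(1,a)$ and $\|k\|_\infty<N/2$ put $m_\theta(k)=|k_1|\chi(k_2-ak_1)$. For $\theta=(2,a)$ exchange $k_1$ and $k_2$. Then $m_\theta$ is supported on the radial line of $\theta$. The integral $\int_{-1}^1m_{(1,a)}(k)\,da$ equals $1$, $1/2$ or $0$ according as $|k_1|>|k_2|$, $|k_1|=|k_2|\neq0$ or $|k_1|<|k_2|$. Therefore
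\begin{align}\label{unity}
\int_\Theta m_\theta(k)\,d\theta=1\qquad(k\ne0).
\end{align}
Let $T_\theta$ be the Fourier multiplier with symbol $m_\theta$. Its kernel $K_\theta(x)=N^{-2}\sum_km_\theta(k)\ex(k\cdot x/N)$ is defined for all $x\in\R^2$. We also put
\[
\Phi_\theta(t)=\sum_{n\in\Z}\frac{(1+|n|)^{-2}}{1+\dist(t+aNn,N\Z)} .
\]
This function is even and bounded, and $\Phi_\theta(t+t')\le(1+|t'|)\Phi_\theta(t)$. The last property lets us ignore bounded shifts and replace sums over columns by integrals.

\begin{lemma}\label{l3}
(a) For $|x|\le4N$ and $d\in\R^2$,
\[
|K_\theta(x)|\le C\Phi_\theta(\nu_\theta\cdot x),\qquad |d\cdot\nabla K_\theta(x)|\le C|d\cdot\nu_\theta|\,\Phi_\theta(\nu_\theta\cdot x)+C|d|/N .
\]
(b) For an arc and a point $x$, put $g(s)=\nu_\theta\cdot\Gamma'(s)$ and $\Psi(s)=\Phi_\theta(\nu_\theta\cdot(x-\Gamma(s)))$. Then
\[
\int|g|\Psi\le C\log N,\qquad|\{s:|g(s)|\le t\}|\le CNt,\qquad\int\Psi\le C\sqrt N\log N .
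\]
(c) Every bump satisfies $\|T_\theta\varphi\|_\infty\le C$.
\end{lemma}

\begin{proof}
(a) Let $\theta=(1,a)$ and $\check\chi(y)=\int\chi(s)\ex(sy)\,ds$. Poisson summation in $k_2$ gives
\[
K_\theta(x)=\sum_{n\in\Z}\check\chi\Big(\frac{x_2}N+n\Big)\varrho(\nu_\theta\cdot x+aNn),\qquad\varrho(t)=\frac1{N^2}\sum_{|k_1|<N/2}|k_1|\,\ex(k_1t/N).
\]
Summation by parts shows $|\varrho(t)|+|\varrho'(t)|\le C/(1+\dist(t,N\Z))$. Since $\check\chi$ is a Schwartz function, (a) follows.

(b) The function $g$ is monotone, so it changes sign at most once. The substitution $t=\nu_\theta\cdot(x-\Gamma(s))$ gives the first bound. Either $g=a+F'$ or $g=1+aF'\ge1-|F'|$, so \eqref{arc} gives the second. Splitting at $|g|=N^{-1/2}$ gives the third.

(c) Summation by parts gives $|\hat\varphi(k)|\le C\ell^2(1+\ell|k|/N)^{-3}$. Hence $\|T_\theta\varphi\|_\infty\le C(\ell/N)^2\sum_{n\ge1}n(1+\ell n/N)^{-3}\le C$.
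\end{proof}

The following lemma describes the dual vector on two columns whose pixels are offset by one half relative to the arc.

\begin{lemma}\label{l4}
For every $\epsilon>0$ there is $M$ with the following property. Given $\tau,\tau'\in[0.575,1.293]$, there are real sequences $E,E'$, supported in $[-M,M]$ and bounded by $3$, such that
\[
Z(k)=\tfrac12+E_k-\sum_iE'_i\sinc(k-i+\tfrac12),\qquad Z'(k)=\tfrac12+E'_k-\sum_iE_i\sinc(k-i-\tfrac12)
\]
satisfy $|Z(0)-\tau|\le\epsilon$, $|Z(1)|\le0.7$ and $|Z(k)|\le0.995$ for all integers $k\ne0$, and likewise for $Z'$ and $\tau'$.
\end{lemma}

\begin{proof}
Solve $s-\frac2\pi s'=\tau-0.575$ and $s'-\frac2\pi s=\tau'-0.575$. Then $0\le s,s'\le0.718/(1-2/\pi)<1.976$. Let $w$ be a smooth probability density supported in $[y_0,2y_0]$, with $y_0>0$ small, and put
\[
U(t)=\int w(y)\big[0.15\cos(2\pi(\tfrac12-y)t)-0.075\cos(2\pi yt)\big]dy .
\]
This is a Schwartz function with spectrum in $(-1/2,1/2)$, and $|U|\le0.225$. Take $E_k=U(k)+s1\{k=0\}$ and $E'_k=s'1\{k=0\}$. By Shannon's sampling formula,
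\[
Z(k)=\tfrac12+U(k)+s1\{k=0\}-s'\sinc(k+\tfrac12),\qquad Z'(k)=\tfrac12-U(k-\tfrac12)+s'1\{k=0\}-s\sinc(k-\tfrac12).
\]
If the argument of $\sinc$ has modulus at least $5/2$, the value has modulus at most $0.725+2\cdot1.976/(5\pi)<0.98$. Eight values remain. As $y_0\to0$ we have $U(t)\to0.15\cos\pi t-0.075$. Hence $Z(0)\to\tau$, $Z'(0)\to\tau'$ and
\begin{align*}
Z(1)&\to0.275+\tfrac{2s'}{3\pi}\in[0.275,0.6944], & Z'(1)&\to0.575-\tfrac{2s}{\pi}\in[-0.683,0.575],\\
Z(-1)&\to0.275-\tfrac{2s'}{\pi}\in[-0.983,0.275], & Z'(-1),Z'(2)&\to0.575+\tfrac{2s}{3\pi}\in[0.575,0.9944],\\
Z(-2)&\to0.575+\tfrac{2s'}{3\pi}\in[0.575,0.9944].
\end{align*}
The convergence is uniform in $\tau,\tau'$. Fix a small $y_0$ and truncate $E$ to $[-M,M]$. This changes each value by at most $\sum_{|k|>M}|U(k)|$, which is as small as we wish.
\end{proof}

\begin{lemma}\label{l5}
Let $0\le\alpha\le1/2$ and $0<\epsilon\le10^{-3}$. There are a constant $R_1\ge R_0$ and a field $Y=(Y_1,Y_2)$ with $\|Y\|_\infty\le C$ such that
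\begin{align}
&|Y-\sigma|\le\epsilon\ \text{ on }S\setminus X_{R_1},\qquad|Y|\le\omega-\tfrac1{250}\ \text{ on }S^c\setminus X_{R_1},\label{cert1}\\
&\|T_\theta Y_j\|_\infty\le C\mu(\theta)\log^2N\qquad(\theta\in\Theta,\ j=1,2).\label{cert2}
\end{align}
\end{lemma}

\begin{proof}
Let $M$ be given by Lemma \ref{l4} for $\epsilon/3$, and let $R$ be an integer that is large compared with $M/\epsilon$. In Steps 1--3 we fix an arc $A$ and a component $j$.

\emph{Step 1: pairing the columns.} Let $\delta(a)$ be the distance from $a$ to the fractions with denominator at most $R$. If $\delta(a)>0$, there is an integer $q=q(a)$ with
\begin{align}\label{q}
1\le q\le\frac1{2\delta(a)},\qquad\|qa-\tfrac12\|_{\mathbb T}\le\frac1R .
\end{align}
Indeed, Dirichlet's theorem gives $q_0\le R$ with $q_0\delta(a)\le\|q_0a\|_{\mathbb T}\le1/R$, and we take $q=q_0\lfloor1/(2\|q_0a\|_{\mathbb T})\rfloor$.

Scan the columns of $A$ from left to right. At the first unused column $s$, put $a'=F'(s)$. Suppose that $\delta(a')\ge C_1/\sqrt N$ and that $[s,s+2q]$, with $q=q(a')$, lies in the domain of $F$. Then we form a \emph{block} of $2q$ columns and pair $s+i$ with $s+i+q$ for $0\le i<q$. Otherwise we call $s$ \emph{single} and move on. On a block, $F'$ varies by at most $Cq/N\le C/\sqrt N$. For $C_1$ large we have $Cq^2/N\le1/R$, so by \eqref{q} the values of $F$ at paired columns differ by $1/2$ modulo one, up to an error $2/R$.

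All but $O(1)$ single columns satisfy $\delta(F'(s))\le C/\sqrt N$. To see this, consider a single column with $\delta(F'(s))\ge C_1/\sqrt N$. It lies within $1/\delta(F'(s))\le\sqrt N$ of the right end of the arc, so $F'(s)$ is within $C/\sqrt N$ of the slope $a_*$ at that end. If $\delta(a_*)=0$, the claimed inequality holds. If $\delta(a_*)>0$, the column is within $2/\delta(a_*)$ of the end, and $a_*$ does not depend on $N$.

\emph{Step 2: the field of one arc.} Give each column with base pixel $y$ the target value $\tau=\max(|\sigma_j(y)|,0.575)\le1.293$. To a single column assign the function $(\tau-\frac12)\delta_y$.

For $p\in\R^2$ let $\Delta_p(x)=d_N(x_1-p_1)d_N(x_2-p_2)$, where $d_N(t)=\sin(\pi t)/(N\sin(\pi t/N))$. Then $\Delta_p=\delta_p$ for integer $p$, and $T_\theta\Delta_p=K_\theta(\cdot-p)$ for every $p$. Let $y,y'$ be the base pixels of a pair, and put $d=\Gamma(y_1')-\Gamma(y_1)$. The heights $y_2-F(y_1)$ and $y_2'-F(y_1')$ lie in an interval of length one. By Step 1 we may therefore label the pair so that
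\[
y+d=y'+\vartheta e_2,\qquad|\vartheta-\tfrac12|\le2/R .
\]
With $E,E'$ from Lemma \ref{l4} for the two target values, assign to the pair the function
\begin{align}\label{pair}
\sum_iE_i\big(\Delta_{y+ie_2}-\Delta_{y+ie_2+d}\big)+\sum_iE'_i\big(\Delta_{y'+ie_2}-\Delta_{y'+ie_2-d}\big).
\end{align}
It vanishes outside the two columns. We have $d_N(t)=\sinc t+O(1/N)$ for $|t|\le3N/4$. So, by the choice of $R$, the values of \eqref{pair} at $y+ke_2$ and $y'+ke_2$, $|k|<N/2$, are within $\epsilon/3$ of $Z(k)-\frac12$ and $Z'(k)-\frac12$. Let $\zeta_{A,j}$ be the sum of all the assigned functions. The decay of $d_N$ gives
\begin{align}\label{decay}
|\zeta_{A,j}(x)|\le\frac C{1+\dist(x,A)} .
\end{align}

\emph{Step 3: the size of $T_\theta\zeta_{A,j}(x)$.} Let $a$ be the slope of $\theta$, put $\delta=\delta(a)$, and use the notation of Lemma \ref{l3}(b). By Lemma \ref{l3}(a), a block or single column occupying an interval $I$ contributes at most
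\begin{align}\label{b1}
C\int_I\Psi .
\end{align}
For a block there is a second bound. The two centres in each difference of \eqref{pair} are joined by a piece of the arc, translated by a bounded vector. Integrating $\nabla K_\theta$ along this path and summing over the $q$ pairs, we bound the contribution by
\begin{align}\label{b2}
Cq\int_I\big(|g|\Psi+1/N\big).
\end{align}

If $\delta\le C_2/\sqrt N$, we use \eqref{b1} everywhere and obtain $C\sqrt N\log N$. Now let $\delta>C_2/\sqrt N$, with $C_2$ large. Blocks with $\delta(a')\ge\delta/2$ have $q\le1/\delta$, so by \eqref{b2} they contribute at most $C\delta^{-1}\log N$ in total. On the other blocks, and on all but $O(1)$ single columns, Step 1 gives $\delta(F')\le3\delta/4$. There $|g|\ge\delta/4$, because
\[
|a+F'|\ge\delta(a)-\delta(F'),\qquad1+aF'\ge1-|a|\ge\delta(a).
\]
By \eqref{b1} these columns contribute at most $C\delta^{-1}\int|g|\Psi\le C\delta^{-1}\log N$. The exceptional single columns contribute $O(1)$. Finally, $\|qa\|_{\mathbb T}\le R\delta$ for some $q\le R$, so $\min(\sqrt N,1/\delta)\le R^3W(a)$. Altogether
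\begin{align}\label{tame}
\|T_\theta\zeta_{A,j}\|_\infty\le CW(a)\log N\le C\mu(\theta)\log^2N .
\end{align}

\emph{Step 4: assembling the arcs.} Take a Whitney partition of unity of the complement of the vertices, with members supported in discs of centre $x_i$ and radius $c_2r(x_i)$. Keep the $O(\log N)$ members of radius at least one. They are bumps. Let $B_A$ be the sum of those whose doubled disc meets $A$. For $c_2$ small, no doubled disc meets two arcs. Hence $\sum_AB_A\le1$, and $B_A(x)=1$ whenever $\dist(x,A)\le c_2r(x)/2$ and $r(x)\ge C$. Define
\[
Y_j=\sum_A\varsigma_{A,j}\big(\tfrac12B_A+\zeta_{A,j}\big).
\]
Then \eqref{cert2} follows from \eqref{tame}, Lemma \ref{l3}(c) and $\mu\ge c/\log N$.

Let $r(x)\ge R_1$, with $R_1$ large. If $\dist(x,A)\le c_2r(x)/2$ for some $A$, then \eqref{decay} shows that $Y_j(x)$ is within $\epsilon/3$ of $\varsigma_{A,j}(\frac12+\zeta_{A,j}(x))$. Links of $S$ have $k=0$, while guards have $k=1$ and $\omega>0.707$. So \eqref{cert1} follows from Step 2 and Lemma \ref{l4}. If there is no such $A$, then $(x,j)\notin S$ and $|Y_j(x)|\le\frac12+\epsilon$.
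\end{proof}

\subsection{Exact Recovery from Few Projections}

The lemmas give a growth estimate for the nonconvex penalty. It holds for all perturbations, however large, and its coefficient in front of $\|Pv\|_1$ is small. Both features are needed in the next section.

\begin{theorem}\label{t1}
Let $u$ be the image of a phantom and $0\le\alpha\le1/2$. Draw $L\ge C\log^5N$ directions independently from $\mu$. With probability at least $1-N^{-2}$, every image $v$ satisfies
\begin{align}\label{growth}
J_\alpha(u+v)-J_\alpha(u)\ge c\|Dv\|_1-\frac{C\log^2N}{L}\|Pv\|_1 .
\end{align}
In particular, $u$ is the unique minimizer of $J_\alpha$ among the images with projections $Pu$.
\end{theorem}

\section{Exact and Stable Recovery with Impulsive Noise in the Projections}\label{s3}

One definition covers dense impulses, adversarial values and heavy tails.

\begin{definition}\label{d2}
Let $p_0,p_1\ge0$ with $p_0+p_1\le1$. Label the $LN$ samples independently of one another and of the directions. A sample is \emph{clean} with probability $p_0$, \emph{wild} with probability $p_1$, and \emph{positive} or \emph{negative} with probability $(1-p_0-p_1)/2$ each. A vector $z$ is \emph{$\gamma$-admissible} if $|z_i|\le\gamma$ at clean samples, $z_i\ge0$ at positive samples and $z_i\le0$ at negative samples.
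\end{definition}

Nothing is assumed at wild samples, and $z$ may be chosen with knowledge of the image, the directions and the labels. Our main result is the following.

\begin{theorem}\label{t2}
Let $u$ be the image of a phantom, $0\le\alpha\le1/2$ and $\beta=p_0-p_1>0$. Draw $L\le N$ directions independently from $\mu$, and let
\begin{align}\label{lam}
\frac{C\sqrt L\log N}{\beta}\le\lambda\le\frac{c\beta L}{\log^2N}.
\end{align}
Such a $\lambda$ exists as soon as $L\ge(C/c)^2\beta^{-4}\log^6N$. With probability at least $1-1/N$, for every $\gamma\ge0$ and every $\gamma$-admissible $z$, every global minimizer $\tilde u$ of \eqref{P} satisfies
\begin{align}\label{err}
\frac{\|\tilde u-u\|_2}N+\frac{\|D(\tilde u-u)\|_1}N\le\frac{CL}\lambda\,\gamma .
\end{align}
In particular $\tilde u=u$ if $\gamma=0$. The constants depend only on the phantom.
\end{theorem}

\begin{remark}\label{r1}
With $p_1=0$, any fixed corruption rate below one is corrected exactly. With $p_0+p_1=1$, any fixed rate below $1/2$ is corrected even when the values are adversarial. The condition $p_1<p_0$ is necessary for every method. Suppose $p_1\ge p_0$ and take two phantom images $u\ne u'$. Let each sample show $(Pu)_i$ with probability $p_0$, $(Pu')_i$ with probability $p_0$, and $0$ with probability $p_1-p_0$. Otherwise let it show the larger or the smaller of $(Pu)_i$ and $(Pu')_i$, with equal probabilities. These data are $0$-admissible for both images, with labels of the prescribed law.
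\end{remark}

\begin{remark}\label{r2}
Let the $z_i$ be i.i.d.\ and symmetric, for example the Gaussian mixtures or symmetric stable laws considered in \cite{LGC}. Let $\gamma$ be a median of $|z_i|$, so that $p_0\ge1/2$ and $p_1=0$. With the largest $\lambda$ in \eqref{lam}, the root-mean-square error is at most $C\gamma\log^2N$. No moment of the noise enters.
\end{remark}

\begin{remark}
When $\gamma=0$, the minimizer can be computed. The first step of the difference of convex algorithm \cite{LZOX}, started at zero with the zero subgradient, is the linear program \eqref{P} with $\alpha=0$. Apply Theorem \ref{t2} to $0$ and to $\alpha$. With probability at least $1-2/N$ the first step returns $u$, and exact later steps stay there because they cannot increase the objective.
\end{remark}

\section{Recovery with Impulsive Noise in the Fourier Samples}\label{s4}

We turn to model \eqref{F}. In this section the $z(k)$, $\|k\|_\infty<N/2$, are independent symmetric real or complex random variables, independent of the lines, with $\mathbb P(z(k)\ne0)=\rho$ for a fixed $\rho\in(0,1)$. An error at $k=0$ cannot be detected. We therefore ask for recovery up to an additive constant.

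\begin{theorem}\label{t3}
Let $u$ be the image of a phantom, $0<\alpha\le1$, and let $\Omega$ be any union of $L$ radial lines. The probability that $u$ plus a constant minimizes \eqref{F} for some $\lambda>0$ is at most
\[
(1-\rho^2/2)^{\lfloor c\sqrt N/(L\log N)\rfloor},
\]
where $c>0$ depends on the phantom and on $\alpha$. It tends to zero if $L=o(\sqrt N/\log N)$.
\end{theorem}

\begin{theorem}\label{t4}
Let $u$ be the image of a phantom, $0\le\alpha\le3/4$ and $\eta>0$. Draw $L$ directions independently and uniformly from $\Theta$, where $N^{2/3+\eta}\le L\le N$, and let $\lambda=N\log^2N$. With probability tending to one as $N\to\infty$, every global minimizer of \eqref{F} equals $u$ plus a constant. The constant is zero if $z(0)=0$.
\end{theorem}

\begin{remark}
Theorem \ref{t3} comes from two conflicting demands on $\lambda$. Rejecting an impulse at a low frequency requires $\lambda\ge cN$. For $\alpha>0$ the penalty prefers coarse staircases to the true edges, and the data can resist this only if $\lambda\le CL\sqrt N\log N$. The theorem concerns exact recovery at high resolution, so it does not contradict the experiments of \cite{LGC} at $N=256$.
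\end{remark}

\section{Conclusions}

For the phantoms of Definition \ref{d1} and $0<\alpha\le1/2$, the cost of removing impulses exactly depends on where they occur. In the projections, model \eqref{P} needs only polylogarithmically many suitably drawn directions, up to the optimal breakdown point (Theorem \ref{t2}). In the Fourier samples, model \eqref{F} needs polynomially many, although a vanishing fraction of the frequencies is enough (Theorems \ref{t3} and \ref{t4}).

We have not closed the gap between the exponents $1/2$ and $2/3$, and we do not know whether Theorem \ref{t2} holds for all $\alpha<1$. Our upper bounds include the convex case and show no advantage of $\alpha>0$ over $\alpha=0$. The constants are not explicit, so the results do not predict the number of lines at a given resolution.

\appendices

\section{Proof of Theorem \ref{t1}}

\begin{proof}
Let $\zeta$ be a fixed real function with mean $\bar\zeta$ and $\|T_\theta\zeta\|_\infty\le B\mu(\theta)$ for all $\theta$. The functions $V_l=T_{\theta_l}\zeta/\mu(\theta_l)$ are independent and bounded by $B$. By \eqref{unity} their expectation is $\zeta-\bar\zeta$. Hoeffding's inequality and a union bound over the pixels give, with probability at least $1-N^{-3}$,
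\[
\Big\|\frac1L\sum_lV_l-(\zeta-\bar\zeta)\Big\|_\infty\le CB\sqrt{\frac{\log N}L}.
\]
If a real function $V$ has spectrum in the line of $\theta=(i,a)$, then
\[
\langle V,v\rangle=\sum_{t\in\Z_N}V(te_i)\,P_\theta v(t),
\]
as one checks on each character of the line. Taking $V=D_j^*V_l$ gives $|\langle V_l,D_jv\rangle|\le2B\|P_{\theta_l}v\|_1$. Since $D_jv$ has mean zero, we obtain for all $v$ and $j$
\begin{align}\label{vis}
|\langle\zeta,D_jv\rangle|\le CB\,\mathcal E(v),\qquad\mathcal E(v)=\sqrt{\frac{\log N}L}\,\|Dv\|_1+\frac{\|Pv\|_1}L .
\end{align}

Take $Y$ from Lemma \ref{l5} with $\epsilon=1/(1000C_0)$, where $C_0\ge1$ is the constant of Lemma \ref{l2}. Apply \eqref{vis} to $Y_1$ and $Y_2$ with $B=C\log^2N$. Apply it also to the $O(\log N)$ bumps $\varphi_i$ and to the $O(1)$ bumps $\delta_x$ with $r(x)<R_1$, for which $B=C\log N$ by Lemma \ref{l3}(c). With probability at least $1-N^{-2}$, every $h=Dv$ then satisfies
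\[
|\langle Y,h\rangle|+\|h_{X_{R_1}}\|_1+\sum_i|\langle\varphi_i,h_{j_i}\rangle|\le C\log^2N\;\mathcal E(v).
\]
Lemma \ref{l1}, \eqref{cert1} and Lemma \ref{l2} now give
\begin{align*}
\frac{J_\alpha(u+v)-J_\alpha(u)}{1-\alpha}
&\ge\langle Y,h\rangle+\frac{\|h_{S^c}\|_1}{250}-\epsilon\|h\|_1-C\|h_{X_{R_1}}\|_1
\ge\frac{3\|h\|_1}{1000C_0}-C\log^2N\;\mathcal E(v).
\end{align*}
For $L\ge C\log^5N$ the first term of $\mathcal E(v)$ is absorbed, which proves \eqref{growth}. Uniqueness follows because $Dv=0$ and $Pv=0$ imply $v=0$.
\end{proof}

\section{Proof of Theorem \ref{t2}}

\begin{proof}
Condition \eqref{lam} forces $L\ge\beta^{-4}\log^6N$, so Theorem \ref{t1} applies. Fix directions $\theta_l=(j_l,a_l)$ for which \eqref{growth} holds, and denote the constant $c$ there by $c_0\le1/2$. Define the norm
\[
\|v\|_*=\lambda\|Dv\|_1+\beta\|Pv\|_1 .
\]
Let $\psi_i(y)$ be $|y|$, $-|y|$, $-y$ or $y$ according as sample $i$ is clean, wild, positive or negative. For every $\gamma$-admissible $z$,
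\begin{align}\label{data}
\|Pv-z\|_1-\|z\|_1\ge\sum_i\psi_i((Pv)_i)-2\gamma LN .
\end{align}
The $\psi_i$ are independent and $1$-Lipschitz, they vanish at zero, and $\mathbb E\psi_i(y)=\beta|y|$. Put
\[
\Xi=\sup_{\|v\|_*\le1}\Big|\sum_i\psi_i((Pv)_i)-\beta\|Pv\|_1\Big|,\qquad\Xi'=\sup_{\|v\|_*\le1}|\langle\varepsilon,Pv\rangle|,
\]
where $\varepsilon=(\varepsilon_l)_{l\le L}\in\R^{LN}$ has independent random signs as entries. Symmetrization and the contraction principle \cite[Lemma 6.3 and Theorem 4.12]{LT} give $\|\Xi\|_{L^q}\le4\|\Xi'\|_{L^q}$ for $q\ge1$. We take $q=2\log N$.

To bound $\Xi'$, fix an integer $1\le n\le N$. For a vector $y$ on $\Z_N$ define
\[
\mathsf Ay(t)=\frac1n\sum_{i=0}^{n-1}y(t+i),\qquad\mathsf By(t)=\sum_{i=0}^{n-1}\frac{n-1-i}n\,y(t+i),\qquad\partial y(t)=y(t+1)-y(t).
\]
Then $y=\mathsf Ay-\mathsf B\partial y$. Also $\partial P_{\theta_l}v=P_{\theta_l}D_{j_l}v$, because the $j_l$-th coordinate of a point of the line is its index. Hence
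\[
|\langle\varepsilon,Pv\rangle|\le\|Pv\|_1\max_{l,t}|\mathsf A^*\varepsilon_l(t)|+\|Dv\|_1\max_{x,j}\Big|\sum_{l:\,j_l=j}\langle\varepsilon_l,\mathsf BP_{\theta_l}\delta_x\rangle\Big| .
\]
Each random sum in the first maximum has variance $1/n$. The Fourier coefficients of $P_{\theta_l}\delta_x$ have modulus one, so $\|\mathsf BP_{\theta_l}\delta_x\|_2^2=\|\mathsf B\delta_0\|_2^2\le n$. Thus each sum in the second maximum has variance at most $Ln$. Both maxima have at most $2N^2$ terms, and Khintchine's inequality yields
\[
\|\Xi\|_{L^q}\le C\sqrt{\log N}\Big(\frac1{\beta\sqrt n}+\frac{\sqrt{Ln}}\lambda\Big).
\]
Choose $n=\lceil C_3\beta^{-2}\log N\rceil$ with $C_3$ large. This is at most $N$, since $\beta^{-4}\log^6N\le N$. If the constant in the lower bound of \eqref{lam} is large, then $\|\Xi\|_{L^q}\le c_0/6$. By Markov's inequality, $\Xi\le c_0/2$ with probability at least $1-3^{-q}\ge1-N^{-2}$.

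On this event let $\tilde u=u+v$ be a minimizer. One exists because the objective is continuous and coercive. The upper bound in \eqref{lam} makes $\lambda$ times the last term of \eqref{growth} at most $\frac\beta2\|Pv\|_1$. Comparing the objective at $\tilde u$ and at $u$, and using \eqref{growth} and \eqref{data}, we get
\[
0\ge c_0\lambda\|Dv\|_1+\frac\beta2\|Pv\|_1-\frac{c_0}2\|v\|_*-2\gamma LN\ge\frac{c_0}2\|v\|_*-2\gamma LN .
\]
So $\|Dv\|_1\le C\gamma LN/\lambda$. Each projection of $v$ sums to $\hat v(0)$, whence $|\hat v(0)|\le\|Pv\|_1/L\le C\gamma N/\beta$. The discrete Sobolev inequality $\|v-\bar v\|_2\le C\|Dv\|_1$ (see \cite{NW}) gives $\|v\|_2\le C\|Dv\|_1+|\hat v(0)|/N$. Since $1/\beta\le L/\lambda$, this proves \eqref{err}.
\end{proof}

\section{Proof of Theorem \ref{t3}}

\begin{proof}
Suppose that $u$ plus a constant is a minimizer. Adding constants affects only the term $k=0$ of \eqref{F}. Hence every image $v$ satisfies
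\begin{align}\label{opt}
\lambda\big(J_\alpha(u+v)-J_\alpha(u)\big)+\sum_{k\in\Omega\setminus\{0\}}\big(|\hat v(k)-z(k)|-|z(k)|\big)\ge0 .
\end{align}

\emph{An upper bound for $\lambda$.} For a fixed integer $n$, let $u'(x)=f(n\lfloor x/n\rfloor/N)$, with the floor taken in each coordinate. Let $\Lambda$ be the sum over $i$ of $2|c_i|$ times the width plus the height of $E_i$. Counting links along the arcs with \eqref{local} gives $\|Du\|_1\ge\Lambda N-C$. By convexity, the coarse sampling of $1_{E_i}$ has at most two jumps in each row or column that it meets, so $\|Du'\|_1\le\Lambda N+Cn$.

A decreasing arc has at least $cN$ corners, so $J_1(u)\ge cN$. Both differences of $u'$ can be nonzero only at the upper right pixel of an $n\times n$ cell near an arc, so $J_1(u')\le CN/n$. Now $J_\alpha=(1-\alpha)J_0+\alpha J_1$. For a large fixed $n$ we obtain
\begin{align}\label{gain}
J_\alpha(u')\le J_\alpha(u)-c\alpha N .
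\end{align}

The image $v=u'-u$ is a finite sum of bounded functions $\zeta$, each supported within a bounded distance of one arc. Let $\theta=(1,a)$, the other case being symmetric. Majorize the indicator of the line by $\chi_1(k_2-ak_1)$, $|k_1|<N/2$, $k_2\in\Z$, where $\chi_1\ge0$ is smooth, compactly supported and equal to $1$ on $[-1/2,1/2]$. The Poisson summation of Lemma \ref{l3}(a) gives $|\sum_k\chi_1(k_2-ak_1)\ex(k\cdot x/N)|\le CN\Phi_\theta(\nu_\theta\cdot x)$. Therefore
\begin{align*}
\sum_{|i|<N/2}|\hat\zeta(k_\theta(i))|^2
&\le CN\iint\Phi_\theta\big(\nu_\theta\cdot(\Gamma(s)-\Gamma(s'))\big)\,ds'\,ds\\
&\le CN\log N\int\min\{\sqrt N,|g(s)|^{-1}\}\,ds\le CN^2\log^2N .
\end{align*}
In the second step we restricted by symmetry to $|g(s')|\ge|g(s)|$. The second and third steps then follow from Lemma \ref{l3}(b). By the Cauchy--Schwarz inequality, $\sum_\Omega|\hat v|\le CLN^{3/2}\log N$. With \eqref{opt} and \eqref{gain} this gives
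\begin{align}\label{up}
\lambda\le C\alpha^{-1}L\sqrt N\log N .
\end{align}

\emph{A lower bound for $\lambda$.} Call a pair $\pm k\in\Omega\setminus\{0\}$ \emph{bad} if $z(k)$ and $z(-k)$ are nonzero and $w=\sgn z(k)+\overline{\sgn z(-k)}$ has $|w|\ge1$. By symmetry of the noise, each pair is bad with probability at least $\rho^2/2$, independently of the others. For a bad pair take $v(x)=t\,\mathrm{Re}\big(\sgn(w)\,\ex(k\cdot x/N)\big)$ with $t\downarrow0$. The sum in \eqref{opt} equals $-tN^2|w|/2+o(t)$, while $J_\alpha(u+v)-J_\alpha(u)\le2\|Dv\|_1\le CtN\|k\|_\infty$. Thus $\lambda\ge cN/\|k\|_\infty$.

By \eqref{up}, there is then no bad pair with $\|k\|_\infty\le K$, where $K=c\alpha\sqrt N/(L\log N)$. A single line already contains $\lfloor K\rfloor$ pairs in this range, and the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{t4}}

\begin{proof}
We may assume $\eta\le1/6$. Let $\Omega_0=\{k\in\Omega\setminus\{0\}:z(k)=0\}$. Let $\zeta$ be a fixed real function with $|\zeta|\le2$, supported within a bounded distance of the arcs. We claim that, with probability $1-O(N^{-\eta/2})$, all $v$ and $j$ satisfy
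\begin{align}\label{vis2}
|\langle\zeta,D_jv\rangle|\le N^{-\eta/4}\Big(\|Dv\|_1+\frac1N\sum_{\Omega_0}|\hat v|\Big).
\end{align}
We approximate $\zeta-\bar\zeta$ in three steps.

\emph{Step 1: restricting to the lines.} Put $\bar m=\frac4L\sum_lm_{\theta_l}$, so that $\mathbb E\bar m(k)=1$ for $k\ne0$. For $\|x\|_\infty\le N/2$,
\[
\int_\Theta\Phi_\theta(\nu_\theta\cdot x)\,d\theta\le\frac{C\log N}{1+|x|}.
\]
For $\theta=(1,a)$ this follows from the substitution $t=x_1+a(x_2+Nn)$ in the $n$-th term, except when $n=0$ and $|x_2|\le|x_1|/2$. In that case $\dist(t,N\Z)\ge|x_1|/2$. The directions $(2,a)$ are symmetric.

A disc of radius $t\ge1$ contains $O(t)$ pixels of the support of $\zeta$. So Lemma \ref{l3} gives $\mathbb E|T_\theta\zeta(x)|\le C\log^2N$ and $|T_\theta\zeta(x)|\le C\sqrt N\log N$, and the variance is at most $C\sqrt N\log^3N$. Likewise $0\le m_\theta(k)\le CN$, with variance at most $CN$. By Bernstein's inequality, with probability at least $1-1/N$,
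\[
\Big\|\frac4L\sum_lT_{\theta_l}\zeta-(\zeta-\bar\zeta)\Big\|_\infty\le N^{-1/12},\qquad\max_k\bar m(k)\le\frac{CN\log N}L .
\]

\emph{Step 2: deleting large coefficients.} We use the classical fourth moment argument for curves \cite{Zyg} to show
\begin{align}\label{L4}
N^{-2}\sum_k|\hat\zeta(k)|^4\le CN^2\log N .
\end{align}
By the triangle inequality we may treat one arc at a time and discard $O(1)$ pixels. The left side is the squared $\ell_2$ norm of the cyclic convolution $\zeta*\zeta$. Up to a constant it is at most the number of solutions of $x+x'=y+y'$ in $\Z^2$ with all four points in the support of $\zeta$. The columns of a solution have the form $s$, $s+i+i'$, $s+i$, $s+i'$, and
\[
|F(s+i+i')-F(s+i)-F(s+i')+F(s)|\le C .
\]
By \eqref{arc} this forces $|ii'|\le CN$. There are $O(N^2\log N)$ such triples $(s,i,i')$, which proves \eqref{L4}.

Let $H=N^{2/3+\eta/2}$. By \eqref{L4}, the expectation of $N^{-2}\sum_{|\hat\zeta(k)|>H}\bar m(k)|\hat\zeta(k)|$ is at most $CH^{-3}N^2\log N=CN^{-3\eta/2}\log N$. By Markov's inequality this sum is at most $N^{-\eta/2}$ with probability $1-O(N^{-\eta/2})$.

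\emph{Step 3: deleting corrupted frequencies.} Define
\[
\tilde\zeta(x)=\frac1{N^2}\sum_{k\ne0,\ |\hat\zeta(k)|\le H}\frac{1\{z(k)=0\}}{1-\rho}\,\bar m(k)\hat\zeta(k)\,\ex(k\cdot x/N).
\]
Its spectrum lies in $\Omega_0$. Each of its at most $N^2$ terms has modulus at most $CH\log N/(NL)\le CN^{-1-\eta/2}\log N$. Given the directions, Hoeffding's inequality shows that $\tilde\zeta$ is uniformly within $CN^{-\eta/2}\log^{3/2}N$ of its conditional mean, with probability at least $1-1/N$. With Steps 1 and 2 we get $\|\tilde\zeta-(\zeta-\bar\zeta)\|_\infty\le N^{-\eta/4}$. The bound on the terms gives $|\langle\tilde\zeta,D_jv\rangle|\le N^{-1-\eta/4}\sum_{\Omega_0}|\hat v|$. This proves \eqref{vis2}.

\emph{Step 4: conclusion.} The bumps of Lemma \ref{l2} have bounded overlap. So that lemma stays true, with a larger constant, if each $\varphi_i$ is restricted to the pixels $x$ with $(x,j_i)\in S$. Apply \eqref{vis2} to these $O(\log N)$ restrictions, to $\sigma_1$ and $\sigma_2$, and to the $\delta_x$ with $r(x)<R_0$. Since $\omega>0.12$, Lemmas \ref{l1} and \ref{l2} give, with probability tending to one,
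\begin{align}\label{growth2}
J_\alpha(u+v)-J_\alpha(u)\ge c\|Dv\|_1-N^{-1-\eta/5}\sum_{\Omega_0}|\hat v|\qquad\text{for all }v .
\end{align}
By convexity, the sum in \eqref{opt} is at least
\[
\sum_{\Omega_0}|\hat v|-\mathrm{Re}\sum_{k\in\Omega\setminus\{0\}}\overline{\sgn z(k)}\,\hat v(k).
\]
Write $\hat v(k)=\widehat{D_jv}(k)/(\ex(k_j/N)-1)$, choosing $j$ with $|k_j|=\|k\|_\infty$. The last sum becomes the pairing of $Dv$ with a random field. Each entry of this field is a sum of independent symmetric variables of modulus at most $N/\|k\|_\infty$. Since $\sum_k\|k\|_\infty^{-2}\le C\log N$, Hoeffding's inequality bounds all entries by $CN\log N$ with probability at least $1-1/N$.

With $\lambda=N\log^2N$ and \eqref{growth2}, the left side of \eqref{opt} is therefore at least $\frac c2\lambda\|Dv\|_1$ for every $v$. That expression is invariant under adding constants to $v$, and the remaining term of \eqref{F} depends only on the mean. So every minimizer $u+v$ has $Dv=0$, and $v=0$ if $z(0)=0$.
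\end{proof}

\end{document}
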